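# Seeing Every Vertex: Sparse Representative Selection without Nonnegativity or Exact Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which points of a dataset are chosen as representatives when the data matrix is expressed in terms of itself by coefficients of small $\ell_1/\ell_q$ norm. Elhamifar, Sapiro and Vidal showed that the representatives are the vertices of the convex hull of the data, provided that the coefficients are nonnegative and the reconstruction is exact. Their algorithm imposes neither condition. We extend their theorem to programs that drop one or both. For every $1<q<\infty$ and every regularization parameter, we show that all solutions select only vertices. Conversely, a vertex is selected whenever the number of data points is below an explicit threshold. As $q\to1$, and for every vertex other than the apex of a pyramid, this threshold is asymptotically exact when one condition is dropped. Its logarithm is exact within a factor of two when both are. We also show that, for fixed $q$, simplices are the only hulls for which nonnegativity can be dropped regardless of the number of points.

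## 1. Introduction

Large collections of images, videos and documents are often summarized by a few of their own members. Such a summary is easy to inspect and cheap to store, and it can replace the collection in later processing. To rely on it, one needs to know which members a selection method keeps and which it discards.

Sparse Modeling Representative Selection [6] writes every data point as an affine combination of the data, and penalizes the coefficient matrix so that few of its rows are nonzero. Theorem 1 of [6] describes the outcome: the selected points are the vertices of the convex hull of the data. That theorem assumes *nonnegative coefficients* and *exact reconstruction*, whereas the program solved in the experiments of [6] allows both negative coefficients and a reconstruction error. Without nonnegativity, but still with exact reconstruction, Theorem 2 of [6] gives a solution supported on a spanning subset of the vertices. It identifies this subset only when the hull is a simplex.

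**Prior Work.** Self-expressive programs have been analyzed mostly for separable nonnegative matrix factorization, where the goal is to recover a latent polytope from perturbed points [1]. Esser et al. [7] and Fu and Ma [8] penalize the $\ell_\infty$ norms of the rows. The linear programs of [3, 9, 11] penalize or constrain the diagonal entries. These methods keep the coefficients nonnegative, and the guarantees in [3, 8, 9, 11] identify vertices through large entries of a solution or a further clustering step. The algorithm of [2] enumerates vertices by separate membership tests.

Less is known without a sign constraint. For $q=2$, mixed-norm minimization is related to optimal experimental design [16], where support points lie on an ellipsoid enclosing all candidates [5, 14]. This accounts for the case of Theorem 1 below with $q=2$, no sign constraint and exact reconstruction. Also for $q=2$, [17] bounds the number of nonzero rows of some solution, and [13] constructs row-sparse approximate solutions. The model of [19] uses $\ell_1$ self-representation, but selects exemplars by a greedy search. To our knowledge, no earlier result shows that the $\ell_1/\ell_q$ program selects all vertices of a general polytope without a sign constraint, or that its zero rows are exactly the non-vertices at an explicit positive level of regularization.

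**Paper Contributions.** We analyze the program that is solved in [6], together with its nonnegative version. Our conclusions hold for every solution and involve no thresholding. We make the following contributions:

– We show that only vertices are selected, for all $1<q<\infty$ and all values of the regularization parameter. This range of $q$ cannot be enlarged.

– We bound the coefficients and the error of each individual data point, and derive a condition under which the representatives are exactly the vertices. For finite $q$, Theorem 1 of [6] is a special case.

– We prove that the condition is asymptotically sharp polytope by polytope, rather than only on a worst-case example, when one of the two assumptions is dropped.

– We show that, for any fixed $q$, adding interior points can reduce the representatives of any $d$-dimensional polytope to $d+1$ vertices.

Proofs are collected in the Appendix.

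## 2. Problem Formulation

Let the columns $y_1,\dots,y_N$ of $Y\in\mathbb R^{m\times N}$ be distinct points, with $N\ge2$. Their convex hull $\mathcal H$ has dimension $d$, diameter $D$ and $k$ vertices. Unless stated otherwise, $1<q<\infty$, and $p=q/(q-1)$ is the conjugate exponent. A norm without subscript is Euclidean.

### 2.1. Selecting Representatives

For $C\in\mathbb R^{N\times N}$ with rows $c^i$ and columns $c_j$, let $\|C\|_{1,q}=\sum_i\|c^i\|_q$. The *affine program* is

$$\min\ \|C\|_{1,q}+\frac1{2\lambda}\|Y-YC\|_F^2\quad\text{s.t.}\quad \mathbf 1^\top C=\mathbf 1^\top. \tag{1}$$

This is program (20) of [6], divided by $\lambda$. The *nonnegative program* is (1) with the additional constraint $C\ge0$. We allow $\lambda=0$, in which case the error term is replaced by the constraint $Y=YC$. Both programs always have solutions. A point $y_i$ is a *representative* of a solution if $c^i\neq0$.

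In this language, Theorem 1 of [6] concerns the nonnegative program with $\lambda=0$.

### 2.2. Measuring the Prominence of a Vertex

Fix a vertex $v$, and let the columns of $V$ be the other $k-1$ vertices. Call a vector $c$ *admissible* if $\mathbf 1^\top c=1$ and $\|v-Vc\|^2<\lambda$. For $\lambda=0$ we require $v=Vc$ instead, and for the nonnegative program we also require $c\ge0$. For $q\ge1$, define the *prominence* of $v$ as

$$\Theta_q(v)=\min_{c\ \text{admissible}}\ \frac{\|c\|_1^q}{1-\|v-Vc\|^2/\lambda}. \tag{2}$$

The denominator is $1$ when $\lambda=0$, and $\Theta_q(v)=\infty$ when no vector is admissible. Otherwise the minimum is attained, since the ratio diverges as $c$ grows or as the squared error approaches $\lambda$. A vertex is not a convex combination of other vertices, so $\Theta_q(v)\ge\Theta_1(v)>1$.

The prominence depends on the data only through $\mathcal H$. For the affine program with $\lambda=0$, it equals $L_v^q$, where

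$$L_v=\min\{\|c\|_1:\ v=Vc,\ \mathbf 1^\top c=1\}. \tag{3}$$

Next, let $\alpha_v$ be the distance from $v$ to the hull of the other vertices, and let $\alpha=\min_v\alpha_v$ be the separation parameter used in [1, 2]. For the nonnegative program,

$$\Theta_q(v)=\begin{cases}\infty,&\lambda\le\alpha_v^2,\\ (1-\alpha_v^2/\lambda)^{-1},&\lambda>\alpha_v^2.\end{cases} \tag{4}$$

Finally, an affine combination of data points with coefficients $c$ lies within $(\|c\|_1-1)D/2$ of the convex hull of those points. Hence, for both programs,

$$\Theta_1(v)\ge1+2(\alpha_v-\sqrt\lambda)/D. \tag{5}$$

## 3. Geometry of Representatives

We first show that no solution uses a point that is not a vertex. One might expect strong regularization to favor central points, since a few of them can approximate all the data. This never happens, however close a non-vertex is to a vertex and however large $\lambda$ is.

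**Theorem 1** *Let $1<q<\infty$ and $\lambda\ge0$. In every solution of the affine or the nonnegative program, every representative is a vertex of $\mathcal H$.*

The representatives turn out to lie on the boundary of a convex set that contains the data. Self-expressiveness prevents this boundary from containing a segment between two data points, which is the main step of the proof.

We next ask which vertices are selected. Although (1) penalizes only sums over all the data, its solutions control each point separately.

**Theorem 2** *Let $1<q<\infty$ and $\lambda\ge0$. Every solution of either program satisfies, for all $j$,*

$$\frac{\|c_j\|_1^q}{(k^{q-1}N)^{1/p}}+\frac{\|y_j-Yc_j\|^2}{\lambda}\le1, \tag{6}$$

*where the second term is absent if $\lambda=0$. Moreover, a vertex $v$ is a representative of every solution whenever*

$$N<k^{1-q}\,\Theta_q(v)^p. \tag{7}$$

Together, the two theorems determine the support of all solutions.

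**Corollary 1** *The nonzero rows of every solution correspond exactly to the $k$ vertices of $\mathcal H$ in each of the following cases:*

*(a) for the nonnegative program, with any $1<q<\infty$ and $0\le\lambda\le\alpha^2$;*

*(b) for either program, with any $\lambda\ge0$ and*

$$1<q<1+\frac{\min_v\ln\Theta_1(v)}{\ln N}. \tag{8}$$

Part (a) extends the conclusion of [6, Theorem 1] from $\lambda=0$ to an interval that does not depend on $N$, $k$, $d$ or $q$. Part (b) removes both assumptions. The range (8) is never empty, and by (5) its length is at least $\ln(1+\alpha/D)/\ln N$ when $\lambda\le\alpha^2/4$. For a simplex, $L_v=\infty$, so Theorem 2 also recovers the simplex case of [6, Theorem 2] for finite $q$.

## 4. Missed Vertices

Condition (7) involves the number of data points, so it suggests that interior points can cause a vertex to be lost. We now show that this is the case, and that (7) predicts when it happens.

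Fix a polytope $\mathcal H$, a vertex $v$, one of the programs, and $\lambda$. Let $N_q(v)$ be the smallest size of a dataset with hull $\mathcal H$ for which some solution omits $v$. Theorem 2 states that $N_q(v)\ge k^{1-q}\Theta_q(v)^p$. We have the following converse.

**Theorem 3** *Let $v$ be any vertex of any polytope $\mathcal H$ that lies in the affine hull of the other vertices. Fix $\lambda$ and let $q\downarrow1$.*

*(a) For the affine program with $\lambda=0$, we have $N_q(v)=(1+o(1))\,L_v^{pq}$.*

*(b) For the nonnegative program with $\lambda>\alpha_v^2$, we have $N_q(v)=(1+o(1))\,(1-\alpha_v^2/\lambda)^{-p}$.*

*(c) For the affine program with $\lambda>0$, we have $N_q(v)\le\Theta_q(v)^{2p}+2k$ for all $q$ close enough to $1$.*

In (a) and (b), the critical size is $(1+o(1))\Theta_q(v)^p$, so even the leading constant in (7) is correct. By (b), the interval in Corollary 1(a) cannot be enlarged whenever a vertex attaining $\alpha$ satisfies the hypothesis of the theorem. That hypothesis excludes only the apex of a pyramid, which is always selected when $\lambda=0$.

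The affine program also misses vertices when $q$ stays fixed. Exact reconstruction requires at least $d+1$ representatives, and this minimum is reached for every hull.

**Theorem 4** *For every polytope $\mathcal H$ of dimension $d\ge1$ and every $1<q<\infty$, there is a dataset with hull $\mathcal H$ for which every solution of the affine program with $\lambda=0$ has exactly $d+1$ representatives.*

Thus, for a given $q$, the conclusion of [6, Theorem 1] holds without nonnegativity for all datasets with hull $\mathcal H$ if and only if $\mathcal H$ is a simplex. For fixed $q$, the dependence of (7) on $k$ and $L_v$ is also correct in the worst case.

**Proposition 1** *Fix $1<q<\infty$ and $k=2n+1\ge5$. For every $L>1$ there is a polytope with $k$ vertices and a vertex $v$ with $L_v=L$ such that, for the affine program with $\lambda=0$,*

$$N_q(v)\le(1+o(1))\,\frac{n^{1-q}}{1-n^{1-p}}\,L^{pq}\qquad\text{as }L\to\infty. \tag{9}$$

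For $q=2$, this is within a factor $5+o(1)$ of the threshold in (7).

## 5. Practical Considerations and Extensions

We now relate these results to other ways of using the programs.

### 5.1. Dealing with an Error Tolerance

One may instead minimize $\|C\|_{1,q}$ subject to $\|Y-YC\|_F\le\varepsilon$ and $\mathbf 1^\top C=\mathbf 1^\top$, with or without $C\ge0$, as in program (10) of [6]. Let $\mu$ be the mean of the data and $\varepsilon_0=\|Y-\mu\mathbf 1^\top\|_F$.

For $0<\varepsilon<\varepsilon_0$, every solution also solves the corresponding penalized program for some $\lambda>0$. Indeed, $C=I$ satisfies the error constraint strictly, so this constraint has a multiplier. If the multiplier were zero, the solution would minimize $\|C\|_{1,q}$ under the linear constraints alone. By the triangle inequality, that minimum is $N^{1/q}$, and it is attained only when all rows are nonnegative multiples of $\mathbf 1^\top$. The columns of $YC$ would then coincide, giving an error of at least $\varepsilon_0$.

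Hence only vertices are selected for all $\varepsilon<\varepsilon_0$. Each residual is at most $\varepsilon$, and (6) gives $\|c_j\|_1\le N^{1/p}$. In this range, all vertices are therefore selected if $\varepsilon<\alpha$ in the nonnegative case, and if $\varepsilon<\alpha-(N^{1/p}-1)D/2$ in the affine case. The range is maximal, since for $\varepsilon\ge\varepsilon_0$ the matrix $\mathbf 1\mathbf 1^\top/N$ is a solution.

### 5.2. Dealing with Partial Selections

Inequality (6) remains informative when some vertices are omitted. Every data point lies within $\sqrt\lambda$ of the hull of the representatives of the nonnegative program, and within $\sqrt\lambda+(N^{1/p}-1)D/2$ for the affine program. Consequently, a group of points, such as a class or a video shot, receives a representative as soon as one of its members is farther than this from the hull of the remaining data.

### 5.3. Choosing the Row Norm

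Theorem 1 fails at both ends of the range of $q$. For $q=1$, the identity matrix is a solution. For $q=\infty$, take $Y=[-1\ \ 0\ \ 1]$ and any $\lambda>0$. A feasible $C$ with $\|Y-YC\|_F=\sqrt2\rho$ has $\|C\|_{1,\infty}\ge1$ and

$$\|C\|_{1,\infty}\ge\sum_i\Big(\frac{1-y_i}2C_{i1}+\frac{1+y_i}2C_{i3}\Big)\ge2-\rho .$$

Its objective is thus at least $\max(1,2-\rho)+\rho^2/\lambda$, which is smallest at $\rho=\min(\lambda/2,1)$. For this $\rho$, the bound is attained by the nonnegative matrix with rows $(1-\rho)(1,\tfrac12,0)$, $\rho(1,1,1)$ and $(1-\rho)(0,\tfrac12,1)$. This solution selects the midpoint.

## 6. Discussion

We showed that $\ell_1/\ell_q$ self-expression selects only vertices along its whole regularization path, with or without a sign constraint. Nonnegativity and exact reconstruction serve to make every vertex indispensable. Without them, a vertex competes with the rest of the data, and its prominence determines how many points are needed to displace it.

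Our results concern the hull of the observed data, and do not address the recovery of a latent polytope from perturbed points. For the affine program with $\lambda>0$, a factor of two in the exponent separates Theorems 2 and 3. We have also not studied the numerical cost of solving (1) with $q$ close to $1$.

## Appendix: Proofs

We use two standard results. First, every minimizer of a finite convex function under affine constraints has Karush–Kuhn–Tucker multipliers. The same holds with an additional convex inequality that some feasible point satisfies strictly [15, Section 28]. Second, a continuous map from a box in $\mathbb R^n$ to $\mathbb R^n$ has a zero if, for each $i$, its $i$-th component has opposite signs on the two faces normal to the $i$-th axis. This is the Poincaré–Miranda theorem [10].

Let $\sigma(s)=s$ for the affine program and $\sigma(s)=\max(s,0)$ for the nonnegative program. Put $J(s)=\operatorname{sign}(\sigma(s))\,|\sigma(s)|^{p-1}$, a nondecreasing function. We use the identities $(p-1)(q-1)=1$ and $pq=p+q$ throughout.

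### A.1. Optimality Conditions

The following is the usual dual certificate for mixed norms (see, e.g., [18]), written in terms of affine functions.

**Lemma 1** *Let $C$ be feasible and $t_i=\|c^i\|_q$. Then $C$ is a solution if and only if there are affine functions $\ell_j(y)=u_j^\top y+\nu_j$, $j=1,\dots,N$, such that, with $g(y)=(\sigma(\ell_j(y)))_{j}$,*

*(i) $y_j=Yc_j+\lambda u_j$ for all $j$;*

*(ii) $\|g(y_i)\|_p\le1$ for all $i$, with equality if $t_i>0$;*

*(iii) $C_{ij}=t_iJ(\ell_j(y_i))$ for all $i,j$.*

*In that case, row $i$ is zero in every solution whenever $\|g(y_i)\|_p<1$.*

*Proof.* Let $C$ be a solution. Take $u_j=(y_j-Yc_j)/\lambda$ if $\lambda>0$, and let $u_j$ be the multiplier of $y_j=Yc_j$ if $\lambda=0$. Let $\nu_j$ be the multiplier of $\mathbf 1^\top c_j=1$. Stationarity says that $(\ell_j(y_i)+Z_{ij})_j$ is a subgradient of $\|\cdot\|_q$ at $c^i$. Here $Z=0$ for the affine program, while $Z\ge0$ and $Z_{ij}C_{ij}=0$ for the nonnegative program.

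Subgradients have $\ell_p$ norm at most $1$, and $|\sigma(\ell_j(y_i))|\le|\ell_j(y_i)+Z_{ij}|$, so $\|g(y_i)\|_p\le1$. If $t_i>0$, the subgradient has norm $1$ and entries $\operatorname{sign}(C_{ij})|C_{ij}/t_i|^{q-1}$. By complementary slackness it equals $g(y_i)$. This proves (ii) and (iii).

Conversely, assume (i)–(iii), and let $\tilde C$ be feasible with residuals $\tilde r_j=y_j-Y\tilde c_j$. Hölder's inequality gives $\sum_j\tilde C_{ij}\ell_j(y_i)\le\|g(y_i)\|_p\|\tilde c^i\|_q$. The error term of column $j$ is at least $u_j^\top\tilde r_j-\frac\lambda2\|u_j\|^2$. Since $\sum_i\tilde C_{ij}\ell_j(y_i)+u_j^\top\tilde r_j=\ell_j(y_j)$, the objective at $\tilde C$ is at least

$$\sum_j\Big(\ell_j(y_j)-\frac\lambda2\|u_j\|^2\Big)+\sum_i\big(1-\|g(y_i)\|_p\big)\|\tilde c^i\|_q .$$

For $\tilde C=C$, equality holds and the second sum is zero. Both remaining claims follow. ∎

Let $\psi(c)=\sum_{i:\,t_i>0}|c_i|^q/t_i^{q-1}$. Conditions (i) and (iii), followed by Hölder's inequality, give

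$$\ell_j(y_j)=\psi(c_j)+\lambda\|u_j\|^2,\qquad \psi(c_j)\ge\|c_j\|_1^q\Big(\sum_it_i\Big)^{1-q}>0. \tag{10}$$

### A.2. Proof of Theorem 1

Fix a solution and its certificate. We first show that $g$ takes distinct values at distinct data points. The argument uses monotonicity in the same way as for proximal maps [12].

Suppose that $g(y_a)=g(y_b)$. By (10), $\ell_a(y_a)>0$ and $\ell_b(y_b)>0$. Hence, in both programs, $\ell_a(y_a)=\ell_a(y_b)$ and $\ell_b(y_a)=\ell_b(y_b)$. The affine function $\ell_a-\ell_b$ thus has the same value at $y_a$ and $y_b$. Subtracting these two values and using (i) and (iii), we obtain

$$0=\sum_it_i\big(J(\ell_a(y_i))-J(\ell_b(y_i))\big)\big(\ell_a(y_i)-\ell_b(y_i)\big)+\lambda\|u_a-u_b\|^2 .$$

All terms are nonnegative, so all vanish. This gives $c_a=c_b$ and $\lambda u_a=\lambda u_b$. By (i), $y_a=y_b$.

Now suppose that $y_i$ is not a vertex. Then $y_i=\sum_a\theta_aw_a$ is a convex combination of at least two vertices, with positive weights. Entrywise, $|g(y_i)|\le|\sum_a\theta_ag(w_a)|$. The vectors $g(w_a)$ are distinct points of the unit ball of $\ell_p$, which is strictly convex. Thus $\|g(y_i)\|_p<1$, and $c^i=0$ by (ii). ∎

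### A.3. Proofs of Theorem 2 and Corollary 1

Writing each data point as a convex combination of the vertices gives a feasible $C^0\ge0$ with $k$ nonzero rows and no error. By optimality and Hölder's inequality,

$$\sum_it_i\le\|C^0\|_{1,q}\le k^{1/p}\Big(\sum_{i,j}(C^0_{ij})^q\Big)^{1/q}\le k^{1/p}N^{1/q}.$$

Hence $(\sum_it_i)^{q-1}\le(k^{q-1}N)^{1/p}$. Condition (ii) gives $\ell_j(y_j)\le1$, so (10) and (i) imply (6).

Suppose that the vertex $v=y_j$ is not a representative. By Theorem 1, $c_j$ is supported on the other vertices. By (6), it is admissible and $\Theta_q(v)\le(k^{q-1}N)^{1/p}$. So (7) fails, which proves Theorem 2.

Corollary 1(a) follows from (4). In case (b), (8) gives $\Theta_1(v)^{p-1}>N$ for every vertex. Therefore $\Theta_q(v)^p>N^q\ge k^{q-1}N$, which is (7). ∎

### A.4. Proof of Theorem 3

The lower bounds follow from Theorem 2, since $k^{1-q}\to1$. For the upper bounds, we construct a dataset and its certificate together.

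Identify the affine hull of $\mathcal H$ isometrically with $\mathbb R^d$. The other vertices $v_1,\dots,v_n$, where $n=k-1$, affinely span this space. Write $\Theta_q=\Theta_q(v)$. Let $c^*$ attain $\Theta_1$, and put $L=\|c^*\|_1$ and $r^*=v-Vc^*$. In case (a), $L=L_v$. In case (b), $L=1$ and $\|r^*\|=\alpha_v$.

Fix $0<\delta<1/2$ and set

$$\tau_i=(1-\delta)\frac{|c_i^*|}{L}+\frac\delta n,\qquad T=\begin{cases}(1-\delta)^{-6}\,\Theta_q^{\,p-1}&\text{in (a), (b)},\\ \Theta_1^{2(p-1)}&\text{in (c)}.\end{cases}$$

The intended row norms $t\in\mathbb R^n$ range over the box

$$\mathcal B=\prod_i\big[(1-\delta)T\tau_i,\ (1+\delta)T\tau_i\big].$$

All estimates below are for $q\to1$ and are uniform over $\mathcal B$. We have $t_i\to\infty$ and $t_i^{q-1}\to\Lambda$, where $\Lambda=\Theta_1$ in (a) and (b), and $\Lambda=\Theta_1^2$ in (c).

**Step 1: An affine function for each point.** For $t\in\mathcal B$ and $y\in\mathbb R^d$, let $\ell^y$ be the affine function that minimizes

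$$\frac1p\sum_it_i|\sigma(\ell(v_i))|^p+\frac\lambda2\|\nabla\ell\|^2-\ell(y). \tag{11}$$

This objective is convex, differentiable and coercive. Its minimizers are characterized by the following conditions on $c^y_i=t_iJ(\ell^y(v_i))$:

$$\mathbf 1^\top c^y=1,\qquad y=Vc^y+\lambda\nabla\ell^y. \tag{12}$$

The minimizer is unique. In (a) and (c), the objective is strictly convex. In (b), strict convexity in $\nabla\ell$ fixes the gradient, and $\mathbf 1^\top c^y=1$ then fixes the constant term. It follows that $\ell^y$ depends continuously on $t$.

Conditions (12) are also the optimality conditions for $c^y$ to minimize

$$\frac1q\psi(c)+\frac1{2\lambda}\|y-Vc\|^2\quad\text{s.t.}\quad\mathbf 1^\top c=1, \tag{13}$$

with $c\ge0$ in (b), and with the constraint $y=Vc$ in place of the error term in (a). As in (10),

$$\ell^y(y)=\psi(c^y)+\lambda\|\nabla\ell^y\|^2,\qquad \psi(c^y)=\sum_it_i|\sigma(\ell^y(v_i))|^p\ge((1+\delta)T)^{1-q}. \tag{14}$$

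**Step 2: The column of $v$.** We show that $\ell^v(v)^p\le1-\eta$ for a constant $\eta>0$. Since $t_i\ge(1-\delta)^2T|c_i^*|/L$, we have

$$\psi(c^*)\le L^q\big((1-\delta)^2T\big)^{1-q}.$$

In (a), this gives $\ell^v(v)=\psi(c^v)\le\psi(c^*)\le(1-\delta)^{4(q-1)}$. Hence $\ell^v(v)^p\le1-\delta$.

If $\lambda>0$, we compare $c^v$ with $c^*$ in (13) and use (14). For $q\le2$, this yields

$$\ell^v(v)\le\frac2q\psi(c^*)-\Big(\frac2q-1\Big)((1+\delta)T)^{1-q}+\frac{\|r^*\|^2}\lambda, \tag{15}$$

where $\|r^*\|^2/\lambda=1-L/\Theta_1$.

In (b), $\Theta_q=\Theta_1$. Put $z=(q-1)\ln(1-\delta)$. Using $1+\delta\le(1-\delta)^{-1}$, we bound the right side of (15) by

$$1+\frac1{\Theta_1}\Big(\frac2qe^{4z}-\Big(\frac2q-1\Big)e^{7z}-1\Big)=1+\frac z{\Theta_1}+O\big((q-1)^2\big).$$

Hence $\ell^v(v)^p\le(1-\delta)^{1/\Theta_1}+o(1)$.

In (c), the right side of (15) is at most $1-L/\Theta_1+(2L-1)/\Theta_1^2+o(1)$. We have $2L-1\le L^2\le L\Theta_1$, and at least one inequality is strict because $\Theta_1>1$. The bound therefore stays below $1$ by a constant.

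**Step 3: The columns of the other vertices.** Let $\ell=\ell^{v_a}$. We show that $|\sigma(\ell(v))|^p=o(1)$. Comparing with the $a$-th unit vector in (13) gives

$$\psi(c^{v_a})+\frac{q\lambda}2\|\nabla\ell\|^2\le t_a^{1-q}.$$

With (14), this implies $|\sigma(\ell(v_i))|\le(t_a^{1-q}/t_i)^{1/p}=1/\Lambda+o(1)$ for all $i$. It also implies $\nabla\ell=o(1)$ if $\lambda>0$. Now

$$\ell(v)=\sum_ic_i^*\ell(v_i)+(\nabla\ell)^\top r^*.$$

In (b) and (c), we conclude that $|\sigma(\ell(v))|\le L/\Lambda+o(1)$, where $L<\Lambda$.

In (a), $L=\Lambda$ and we need a slightly better bound. By (11), the function $\ell/\ell(v_a)$ minimizes $\sum_it_i|h(v_i)|^p$ over affine $h$ with $h(v_a)=1$. Since $v_a$ is a vertex, there is such an $h$, independent of $q$, with $|h(v_i)|\le\theta<1$ for $i\ne a$. Comparison with it gives

$$|\ell(v_i)|\le\theta\,\ell(v_a)\big((1+\delta)T/t_i\big)^{1/p}\le\theta/L+o(1)\qquad(i\ne a).$$

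As $v\ne v_a$, the vector $c^*$ has a nonzero entry outside position $a$. So $|\ell(v)|$ again stays below $1$ by a constant, and its $p$-th power is $o(1)$.

Steps 2 and 3 also show that $\psi(c^y)\le1$ for every vertex $y$. By (14), $|\sigma(\ell^y(v_i))|^p\le1/t_i=o(1)$ for all vertices $y$ and all $i$.

**Step 4: Interior points.** For each $a\le n$, fix an affine function $f_a$ with $f_a(v_a)=0$ and $1\le f_a\le F$ at all other vertices, including $v$. Let $\kappa=\sqrt{\ln p}$. Choose $\lceil(T\tau_a)^q\rceil$ distinct numbers $s\in[\kappa,2\kappa]$, and for each of them put $h=1-sf_a/p$. For large $p$, at every vertex other than $v_a$, the function $h$ is positive and

$$e^{-4F\kappa}\le h^p\le h^{p-1}\le e^{-\kappa/2}.$$

Define

$$Z=\sum_it_ih(v_i)^{p-1}=(1+o(1))\,t_a,\qquad \ell=Z^{1-q}h,\qquad c_i=\frac{t_ih(v_i)^{p-1}}Z,\qquad x=Vc+\lambda\nabla\ell .$$

These satisfy (12), so $\ell=\ell^x$. Distinct pairs $(a,s)$ give distinct functions $\ell$, and hence distinct points $x$.

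Each $c_i$ is at least a constant times $e^{-4F\kappa}$. The distance from $Vc$ to the boundary of $\mathcal H$ is therefore at least a constant times $e^{-4F\kappa}$. Since $\|\nabla\ell\|=O(\kappa/p)=o(e^{-4F\kappa})$, the point $x$ is interior to $\mathcal H$.

Finally, $\ell^p=h^p/Z^q$. Summed over the chosen values of $s$, this equals $(T\tau_a/t_a)^q+o(1)$ at $v_a$, and $o(1)$ at every other vertex.

**Step 5: Choosing the row norms.** Let the dataset consist of the $k$ vertices and the points of Step 4, and put $P_t(y)=\sum_j|\sigma(\ell^{y_j}(y))|^p$. By Steps 2–4,

$$P_t(v_a)=(T\tau_a/t_a)^q+o(1),\qquad P_t(v)\le1-\eta+o(1).$$

Thus $P_t(v_a)-1$ is continuous in $t$, positive on the lower $a$-th face of $\mathcal B$, and negative on the upper one. The Poincaré–Miranda theorem gives $t\in\mathcal B$ with $P_t(v_a)=1$ for all $a$.

For this $t$, place the columns $c^{y_j}$ in the rows of $v_1,\dots,v_n$, and set all other rows to zero. The row of $v_a$ has norm $t_aP_t(v_a)^{1/q}=t_a$. By convexity, $P_t\le1$ on $\mathcal H$. All conditions of Lemma 1 hold and $P_t(v)<1$, so every solution omits $v$.

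The dataset has at most $T^q+2k$ points. This proves (c). In (a) and (b), $T^q=(1-\delta)^{-6q}\Theta_q^p\to\infty$, and $\delta$ is arbitrary. ∎

### A.5. Proofs of Theorem 4 and Proposition 1

Both proofs use the following consequence of Lemma 1. Let $v_0,\dots,v_d$ be affinely independent vertices, with barycentric coordinate functions $\beta_i$. Put $C_{ij}=\beta_i(y_j)$, let $t_i$ be the $\ell_q$ norms of these rows, and define

$$\ell_j=\sum_i\operatorname{sign}(C_{ij})\,|C_{ij}/t_i|^{q-1}\beta_i,\qquad P=\sum_j|\ell_j|^p. \tag{16}$$

Then $P(v_i)=1$, and (i) and (iii) hold for the affine program with $\lambda=0$. If $P(w)<1$ for all other vertices $w$, then (ii) holds by convexity. By Lemma 1 and Theorem 1, the representatives of every solution are then exactly $v_0,\dots,v_d$.

The strict inequalities $P(w)<1$ persist under small displacements of the non-vertices. We may therefore verify them with repeated points, and separate these points within $\mathcal H$ afterwards.

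**Proof of Theorem 4.** We choose the simplex by the lifting construction for farthest-point Delaunay triangulations [4]. For a quadratic form $Q$, an affinely independent set of $d+1$ vertices, and another vertex $w$, consider

$$Q(w)-\sum_i\beta_i(w)Q(v_i). \tag{17}$$

This is a nonzero linear functional of $Q$. Indeed, it vanishes on affine functions, but not on a product $\beta_a\beta_b$ with $a\ne b$ and $\beta_a(w)\beta_b(w)\ne0$. Choose a positive definite $Q$ for which none of these finitely many functionals vanishes.

The affine functions that dominate $Q$ at all vertices form a nonempty polyhedron containing no line. An extreme point of it agrees with $Q$ at $d+1$ affinely independent vertices $v_0,\dots,v_d$. For this simplex, (17) is negative at every other vertex.

Let $\bar v$ be the centroid of the simplex. Write $Q(y-\bar v)=\mathbb E f(y)^2$, where $f$ is uniform over $2d$ affine functions that vanish at $\bar v$ and come in pairs $\pm f$. Replacing $Q$ by $Q(\cdot-\bar v)$ does not change (17). For small $s>0$, take the vertices of $\mathcal H$ together with $M$ copies of each point

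$$\frac1{d+1}\sum_i\big(1+sf(v_i)\big)v_i .$$

As $M\to\infty$, the columns of the vertices contribute $o(1)$ to (16), and

$$P(w)\to\mathbb E\Big|1+\sum_i\beta_i(w)\omega_i\Big|^p,\qquad 1+\omega_i=\frac{(1+sf(v_i))^{q-1}}{\big(\mathbb E(1+sf(v_i))^q\big)^{1/p}} .$$

Here $\omega_i=(q-1)sf(v_i)+O(s^2)$. Since $\mathbb E(1+\omega_i)^p=1$, we have $p\,\mathbb E\omega_i=-\frac{p(p-1)}2\mathbb E\omega_i^2+O(s^3)$. A second-order expansion now shows that the limit equals

$$1+\frac{p(p-1)(q-1)^2}2\,s^2\Big(Q(w)-\sum_i\beta_i(w)Q(v_i)\Big)+O(s^3).$$

For small $s$, this is less than $1$ at every other vertex $w$. Taking $M$ large completes the proof. ∎

**Proof of Proposition 1.** Take the unit vectors $e_1,\dots,e_{2n}$ and the point

$$v=a\sum_{i\le n}e_i-b\sum_{i>n}e_i,\qquad a=\frac{L+1}{2n},\quad b=\frac{L-1}{2n}.$$

The only affine dependence among these points has at least two points on each side, so all of them are vertices, and $L_v=L$. Fix $\gamma>1/(1-n^{1-p})$. For each $i\le n$, add $M=\lceil\gamma n^{-q}L^{pq}\rceil$ copies of $(e_i+e_{n+i})/2$.

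Apply (16) to the simplex $e_1,\dots,e_{2n}$. Each $t_i^q$ equals $2^{-q}M+1+a^q$ or $2^{-q}M+1+b^q$, so $2t_i=M^{1/q}(1+O(L^{-p}))$. The contributions to $P(v)$ are as follows.

– Each midpoint has $\ell_j(v)=M^{-1/p}(a-b+O(L^{1-p}))$, where $a-b=1/n$. Together, the midpoints contribute $n^{1-p}+o(1)$.

– The unit vectors contribute $O(L^p/M)=o(1)$.

– The point $v$ has $\ell_j(v)=(1+o(1))L^qn^{1-q}M^{-1/p}$, and contributes $1/\gamma+o(1)$.

Thus $P(v)<1$ for large $L$, and $v$ is omitted. The dataset has $nM+k$ points. Since $\gamma$ can be arbitrarily close to $1/(1-n^{1-p})$, we obtain (9). ∎
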